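# When Does Graph Augmentation Prevent Overfitting? An Exact Threshold for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting edges, inserting edges and corrupting features at random are standard remedies for overfitting in graph neural networks (GNNs), but it is not known how much perturbation is needed. We answer this question for node classification on the sparse contextual stochastic block model with $n$ vertices, $m$ training labels and $K$ classes. The answer is governed by a series $D$, a weighted count of unlabelled trees that does not depend on the average degree. If $D$ is finite, the generalization gap is at most $\sqrt{KD/m}+n^{-\Omega(1)}$, uniformly over GNNs of any width, any weights, and depth up to $c\log n$. If $D$ is infinite, the degree is a large constant and the communities are identifiable, GNNs of depth $\Theta(\log\log m)$ memorize arbitrary labels despite the augmentation. We find this depth up to an additive constant, and the limiting gap exactly. For DropEdge on Erdős–Rényi graphs, the critical probability of keeping an edge is Otter's constant $0.3383\ldots$.

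## 1 Introduction

Overfitting in GNNs is usually addressed in two ways: by *capacity control* and by *augmentation*. Capacity control restricts the network through its size, its weight norms or its Lipschitz constant. Augmentation instead shows the network a randomly perturbed graph at every training step. DropEdge (Rong et al., 2020) deletes edges, and other schemes also insert edges and mask features (You et al., 2020; Bojchevski et al., 2020).

Generalization theory for GNNs is mostly about the first approach. Morris et al. (2024, Challenge III.3) list a theory of the second as an open problem. They ask which schemes help for a given graph distribution, and how far graph data can be perturbed. There is reason to doubt that augmentation can suffice by itself. Image classifiers fit random labels even when trained with augmentation (Zhang et al., 2017). Moreover, if each vertex keeps many neighbours, a deep GNN still sees exponentially many original edges, from which it might recognize a training vertex. We therefore ask: (i) *Which augmentations rule out overfitting for GNNs of unrestricted capacity?* (ii) *When an augmentation is too weak, at what depth does overfitting begin?*

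**Present work.** We answer both questions for the sparse contextual stochastic block model.

- We define an explicit series $D$ from the model and the augmentation. When it converges, the generalization gap is essentially at most $\sqrt{KD/m}$, however large the constant average degree is (Theorem 5.1).
- When it diverges and the communities are identifiable, message passing overfits at every sufficiently large degree. The criterion is thus exact (Corollary 5.4).
- At every degree for which the kept edges percolate, only two behaviours occur. Either the gap decays polynomially in $m$, or it jumps from zero to the percolation probability within $O(1)$ layers of an explicit depth (Theorem 5.3).
- Below the threshold, community labels can survive the augmentation, and minimizing the training error over all GNNs learns them (Corollary 5.2).

*Keeping a small enough constant fraction of the edges hides the identity of a vertex from every local network, while its community can remain visible.*

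## 2 Related work

Generalization bounds for GNNs use weight norms and degrees (Garg et al., 2020; Liao et al., 2021), covering numbers and Lipschitz constants (Levie, 2023; Vasileiou et al., 2025), or the number of Weisfeiler–Leman colours (Morris et al., 2023). Li et al. (2025) bound the gap of an encoder, class by class, through a more expressive encoder. We use this reduction with the isomorphism type of a neighbourhood as the finer encoder, and need no Lipschitz assumption.

For general data, Zhai et al. (2024) give model-free bounds in terms of an augmentation complexity, which is exponential in the dimension in their masking examples. Saunshi et al. (2022) show that model-free analyses can be vacuous when augmentations of different examples do not overlap. Our variance estimates are soft-covering arguments (Cuff, 2013; Goldfeld et al., 2020).

The closest mathematics comes from graph alignment, where Mao et al. (2024) found Otter's constant. Ganassali et al. (2024b) diagonalize the likelihood ratio of two correlated Poisson trees with one type and no features, and prove that Otter's constant is the large-degree testing threshold. Maier and Massoulié (2025) allow unequal degrees, and Chen et al. (2025) show that communities permit detection below Otter's threshold. Propositions 4.2 and 4.4 extend the results of Ganassali et al. (2024b) to hidden types and noisy features, and Step 2 of the latter proof is their argument.

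In the one-type model, Ganassali et al. (2024a) show that one-sided testability forces doubly exponential growth of the likelihood ratio. Proposition 4.5 obtains such growth from a weaker hypothesis, using common subtrees as in Ganassali and Massoulié (2020). The weaker hypothesis is what gives the polynomial rate in our dichotomy. None of these works studies generalization.

## 3 Preliminaries

**Random graphs.** We use the contextual stochastic block model (Deshpande et al., 2018) with discrete features. Fix $q$ types with probabilities $\pi_a>0$, a symmetric matrix $B$ with positive entries, distributions $\nu_a$ on a finite alphabet $\mathcal X$, and a degree scale $\lambda>0$. Each vertex of the graph $G$ on $[n]$ independently draws a type $a\sim\pi$ and a feature from $\nu_a$. Vertices of types $a,b$ are joined independently with probability $\lambda B_{ab}/n$. Networks see features, but not types.

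**Augmentations.** Fix $s\in(0,1)$, $\eta\ge0$ and a Markov kernel $W$ from $\mathcal X$ to a finite alphabet. The augmented graph $G'$ keeps each edge of $G$ with probability $s$, inserts each pair with probability $1-e^{-\lambda\eta/n}$, and passes each feature through $W$, all independently. DropEdge has $\eta=0$ and $W$ the identity. We call the types *identifiable* if the mean neighbour profiles
$$h_a:=\sum_b(sB_{ab}+\eta)\,\pi_b\,\nu_bW$$
are pairwise distinct. This is automatic when $q=1$.

**Predictors.** A predictor assigns to a graph and a vertex an element of $[K]\cup\{\bot\}$. Here $\bot$ represents tied scores and counts as an error. The *$L$-ball* of $v$ is the rooted subgraph formed by the walks of length at most $L$ from $v$. A predictor is *$L$-local* if it depends only on the isomorphism type of this ball with its features.

Every $L$-layer message-passing network (MPNN) is $L$-local. Conversely, on $n$-vertex graphs, $L$-layer MPNNs realize every function of the Weisfeiler–Leman colour after $L$ rounds (Xu et al., 2019; Morris et al., 2019). This colour determines the universal cover to depth $L$ (Krebs and Verbitsky, 2015), which equals the $L$-ball whenever the ball is a tree.

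**Generalization gap.** The labels $y_v\in[K]$ are arbitrary and may depend on $G$ and its types. The training set $S$ is an independent, uniformly random set of $m$ vertices. Define
$$\ell_v(f):=\mathbb P\big(f(G',v)\ne y_v\mid G,y\big),\qquad R(f):=\frac1n\sum_{v}\ell_v(f),\qquad \hat R(f):=\frac1m\sum_{v\in S}\ell_v(f),$$
and
$$\Gamma_L:=\mathbb E\sup_{f\ L\text{-local}}\big(R(f)-\hat R(f)\big).$$
The supremum is inside the expectation, so it covers every training algorithm, including those that inspect all of $G$. Unless stated otherwise, constants $c,C>0$ may depend on the model, the augmentation and $K$. They never depend on $n$, $m$, $L$ or the labels.

**Limiting trees.** Consider a Galton–Watson tree with root type drawn from $\pi$. A vertex of type $a$ has independent Poisson numbers of type-$b$ children along *kept*, *deleted* and *inserted* edges, with respective means
$$\lambda sB_{ab}\pi_b,\qquad \lambda(1-s)B_{ab}\pi_b,\qquad \lambda\eta\pi_b .$$
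It has an original feature $x\sim\nu_a$ and an augmented feature drawn from $W(x,\cdot)$. Cut the tree at depth $L$ and define four trees, each taken up to rooted isomorphism.

- $T$ is the component of the root under kept and deleted edges, with types and original features.
- $T'$ is its component under kept and inserted edges, with types and augmented features.
- $U$ is $T'$ with the types erased.
- The *core* $\mathcal C_L$ is the part of $T$ joined to the root by kept edges.

Let $\mu,\mu',Q$ be the laws of $T,T',U$. A subscript $a$ conditions on the root type. Put
$$A(t,u):=\mathbb P(U=u\mid T=t),\qquad \Lambda_L:=A(T,U)/Q(U).$$
Finally, let $\rho$ be the largest eigenvalue of $(\lambda sB_{ab}\pi_b)_{a,b}$, and let $\theta$ be the probability that the uncut core is infinite. Then $\theta>0$ exactly when $\rho>1$.

## 4 Augmented Trees: Key Properties

The ratio $\Lambda_L$ measures how well an augmented neighbourhood identifies its source. This section studies its behaviour as $L$ grows. The proofs are in Appendix A.

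Let $\sigma_{a,1}=1,\sigma_{a,2},\ldots$ be the nonzero singular values of the matrix
$$\frac{\nu_a(x)W(x,x')}{\sqrt{\nu_a(x)\,(\nu_aW)(x')}},$$
indexed by the supports of $\nu_a$ and $\nu_aW$. Put
$$r_{ab}:=\frac{s^2B_{ab}}{sB_{ab}+\eta}.$$

**Definition 4.1.** A *pattern* is a finite rooted tree, up to isomorphism, whose vertices are coloured by pairs $(a,i)$ indexing these singular values. Its *weight* $\mathrm{wt}(F)$ is the product of a factor $\sigma_{a,i}^2$ for each vertex of colour $(a,i)$ and a factor $r_{ab}$ for each edge between types $a$ and $b$. The *pattern sum* is
$$D:=\sum_F\mathrm{wt}(F)\in[1,\infty].$$

Note that $D$ does not depend on $\lambda$. Its terms are the squared singular values of the augmentation.

**Proposition 4.2.** *For every $a$ and $L$ there are orthonormal families $(\varphi_F)$ in $L^2(\mu_a)$ and $(\psi_F)$ in $L^2(\mu'_a)$, indexed by the patterns of root type $a$ and depth at most $L$, such that*
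$$\mathbb E_a[g(T)g'(T')]=\sum_F\sqrt{\mathrm{wt}(F)}\,\langle g,\varphi_F\rangle\langle g',\psi_F\rangle$$
*for all square-integrable $g,g'$. For fixed $F$ and $L$, each moment of $\varphi_F$ and $\psi_F$ is bounded over $\lambda\ge1$. Moreover, $\mathbb E\Lambda_L\le D$.*

**Definition 4.3.** The augmentation is *light-tailed* at degree scale $\lambda$ if there are $C,\gamma>0$ such that $\mathbb P(\Lambda_L>\tau)\le C\tau^{-\gamma}$ for all $L$ and all $\tau\ge1$. Otherwise it is *heavy-tailed*.

By Markov's inequality, $D<\infty$ implies light tails at every $\lambda$. The converse holds at large degree.

**Proposition 4.4.** *If $D=\infty$ and the types are identifiable, the augmentation is heavy-tailed for all sufficiently large $\lambda$.*

A *test* of depth $L$ is a set of pairs $(t,u)$, which it is said to accept. Its *power* is the probability that it accepts $(T,U)$, and its *size* is its measure under $\mu\otimes Q$. Heavy tails yield very strong tests.

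**Proposition 4.5.** *Suppose that $\rho>1$ and the augmentation is heavy-tailed. For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $L$, some test of depth $L$ has power at least $\theta-\varepsilon$ and size at most $\exp(-\delta\rho^L)$.*

## 5 Generalization Analysis

We now return to a single finite graph. An inserted edge there leads to another part of $G$, which the predictor may also have memorized. Appendix B handles this dependence and proves the results below.

### 5.1 Generalization bound

**Theorem 5.1.** *Suppose that $D<\infty$. For every $\lambda$ there are $c,C>0$ such that, for all labels, all $m\le n$ and all $1\le L\le c\log n$,*
$$\Gamma_L\le\sqrt{\frac{KD}{m}}+Cn^{-c}.$$

The leading term involves neither the degree nor any property of the network. The bound would be of little use if the augmentation also destroyed the labels, but it need not.

**Corollary 5.2.** *Suppose also that the labels are the types, and that these are identifiable. Every minimizer $\hat f$ of $\hat R$ over all $L$-layer MPNNs satisfies*
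$$\mathbb ER(\hat f)\le C_0e^{-c_0\lambda}+\sqrt{\frac{qD}{m}}+Cn^{-c},$$
*where $c_0,C_0>0$ do not depend on $\lambda$.*

### 5.2 Depth and memorization

**Theorem 5.3.** *Suppose that $\rho>1$, and put $L^*(m):=\log\log m/\log\rho$. There is $c>0$ such that the following hold for all labels and all $1\le L\le c\log n$.*

*(a) If the augmentation is light-tailed, then $\Gamma_L\le Cm^{-c}$.*

*(b) If it is heavy-tailed, then for every $\varepsilon>0$ there is $C_\varepsilon$ such that, whenever $C_\varepsilon\le m\le n^{0.99}$,*
$$\Gamma_L\le\varepsilon\quad\text{if }L\le L^*(m)-C_\varepsilon,\qquad\qquad|\Gamma_L-\theta|\le\varepsilon\quad\text{if }L\ge L^*(m)+C_\varepsilon .$$
*The lower bound is attained by an MPNN.*

Since $\rho$ is proportional to $\lambda$, combining these results with Proposition 4.4 gives the threshold.

**Corollary 5.4.** *Let the types be identifiable. If $D<\infty$, the bound of Theorem 5.1 holds at every degree scale. If $D=\infty$, the conclusion of Theorem 5.3(b) holds, with $\theta>0$, at every sufficiently large degree scale.*

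**Remarks.** The risk $R$ is measured under augmentation. To classify the clean graph, take the most likely prediction over augmentations, as in randomized smoothing. This errs at $v$ only if $\ell_v(f)\ge1/2$, so its error is at most $2R(f)$.

The output $\bot$ is not needed for overfitting. Replacing it by a uniformly random label in the proof of Theorem 5.3(b) leaves a gap of at least $(1-1/K)\theta-\varepsilon$.

Locality, on the other hand, is needed for the upper bounds. We show this with a standard alignment argument (see Wu et al., 2022).

**Proposition 5.5.** *Fix any augmentation and $\varepsilon>0$. For all sufficiently large $\lambda$, the gap over all isomorphism-invariant functions of $(G',v)$ is at least $1-\varepsilon-m/n-o(1)$ as $n\to\infty$.*

## 6 Case Studies

Let $t_j$ be the number of unlabelled rooted trees with $j$ vertices. Otter (1948) showed that $\sum_jt_jz^j$ has radius of convergence $\alpha=0.3383\ldots$ and equals $1$ at $z=\alpha$. Put $w:=\sum_{a,i}\sigma_{a,i}^2$.

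**Lemma 6.1.** *If $w\max_{a,b}r_{ab}\le\alpha$, then $D\le w/\alpha$. If $w\min_{a,b}r_{ab}>1/e=0.3678\ldots$, then $D=\infty$.*

*Proof.* Every pattern is a colouring of an unlabelled tree, so $D\le\sum_jt_jw^j(\max r_{ab})^{j-1}$. There are $j^{j-1}$ labelled rooted trees on $j$ vertices, and a pattern has at most $j!$ labellings. Hence $D\ge\sum_j\frac{j^{j-1}}{j!}w^j(\min r_{ab})^{j-1}$. Otter's theorem and Stirling's formula give the two claims. ∎

Since $r_{ab}\le s$, the choice $s\le\alpha/w$ always gives $D<\infty$. We consider two examples.

(1) *Erdős–Rényi graphs without features.* With $B=1$ we have $D=\sum_jt_jr^{j-1}$, where $r=s^2/(s+\eta)$. DropEdge therefore prevents overfitting at all degrees exactly when $s\le\alpha$. Resampling edges at unchanged density, with $\eta=1-s$, does so exactly when $s\le\sqrt\alpha=0.5816\ldots$. In both cases $D<3$ up to and including the threshold.

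(2) *Two communities with a noisy binary feature.* Let both feature values occur in both communities. Apply DropEdge, and mask each feature with probability $1-\xi$. The singular values are $1$ and $\sqrt\xi$, so $w=2(1+\xi)$. Thus $D<12$ if $s(1+\xi)\le0.169$, whereas $D=\infty$ if $s(1+\xi)\ge0.184$. This gives the rate at which feature masking can replace edge deletion.

## 7 Conclusion and limitations

For sparse contextual block models with identifiable types, augmentation alone prevents local GNNs from overfitting at every degree exactly when the pattern sum converges. Otherwise, at large degree, overfitting begins at depth $\log\log m/\log\rho+O(1)$.

The results assume finitely many types and feature values, and do not cover graphs with many short cycles. When $D=\infty$ and the degree is small, we do not determine which case of Theorem 5.3 applies. The lower bounds show that overfitting networks exist, not that gradient descent finds them.

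## A Proofs of Section 4

### Proof of Proposition 4.2

We use the Wiener–Itô expansion in the following form (Last and Penrose, 2017, Chapter 18). Let $N$ be a Poisson process with finite intensity measure $\iota$. For $g\in L^2(\iota)$ put
$$e_N(g):=e^{-\iota(g)}\prod_{t\in N}(1+g(t)).$$
These variables span a dense subspace of the square-integrable functions of $N$. The map $e_N(g)\mapsto(g^{\otimes j}/\sqrt{j!})_{j\ge0}$ extends to a unitary map onto the symmetric Fock space over $L^2(\iota)$.

We argue by induction on $L$. The case $L=0$ is the singular value decomposition of the feature channel. For $L\ge1$, the subtrees at the children of a type-$a$ root form Poisson processes $N$ in $T$ and $N'$ in $T'$, with intensities
$$\iota=\sum_b\lambda B_{ab}\pi_b\,\mu_b,\qquad \iota'=\sum_b\lambda(sB_{ab}+\eta)\pi_b\,\mu'_b .$$
The kept, deleted and inserted children are independent Poisson processes. Their generating functionals give
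$$\mathbb E_a[e_N(g)e_{N'}(g')]=\exp\Big(\sum_b\lambda sB_{ab}\pi_b\,\mathbb E_b[g(T)g'(T')]\Big).\tag{1}$$

For a pattern $F$ of root type $b$ and depth at most $L-1$, put
$$\hat\varphi_F:=\frac{\varphi_F}{\sqrt{\lambda B_{ab}\pi_b}},\qquad \hat\psi_F:=\frac{\psi_F}{\sqrt{\lambda(sB_{ab}+\eta)\pi_b}},$$
extended by zero to trees of other root types. These families are orthonormal in $L^2(\iota)$ and $L^2(\iota')$. By induction, the exponent in (1) is $\langle Mg,g'\rangle$ for the contraction
$$M=\sum_F\sqrt{r_{ab}\,\mathrm{wt}(F)}\;\hat\psi_F\,\langle\hat\varphi_F,\cdot\rangle .$$
By density, $\bigoplus_jM^{\otimes j}$ represents the bilinear form $(\Phi,\Psi)\mapsto\mathbb E_a[\Phi(N)\Psi(N')]$ on the Fock spaces. Its singular vectors are the normalized symmetric products of those of $M$. They are indexed by finite multisets of patterns, and their singular values multiply.

Given the root type, the root features are independent of $(N,N')$, so we take the tensor product with the feature channel. A root colour together with a multiset of patterns is precisely a pattern of depth at most $L$. This proves the expansion.

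For the moments, consider the singular function of a multiset $F_1,\ldots,F_j$. Up to a factor depending only on multiplicities, it is the coefficient of $z_1\cdots z_j$ in $e_N(g)$, where $g=\sum_iz_i\hat\varphi_{F_i}$. Write $N(g)$ for the sum of $g$ over $N$. As formal series,
$$e_N(g)=\exp\big(N(g)-\iota(g)-N(g^2)/2+N(g^3)/3-\cdots\big).$$
The coefficient is therefore a fixed polynomial in the variables $N(\prod_{i\in J}\hat\varphi_{F_i})$, centred when $|J|=1$. By induction and Hölder's inequality, the $k$-th cumulant of such a variable is $O(\lambda^{1-k|J|/2})$. This is bounded unless $k=|J|=1$, and in that case centring makes it zero. All moments are thus bounded. The root factor is a fixed bounded function, and the same argument applies to $\psi_F$.

Finally, Cauchy–Schwarz over the typings $t'$ of each $u$ gives
$$\mathbb E\Lambda_L=\sum_{t,u}\frac{\mathbb P(t,u)^2}{\mu(t)Q(u)}\le\sum_{t,t'}\frac{\mathbb P(t,t')^2}{\mu(t)\mu'(t')}=\sum_a\sum_{t,t'}\frac{\mathbb P_a(t,t')^2}{\mu_a(t)\mu'_a(t')}.$$
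Each inner sum is the squared Hilbert–Schmidt norm of the form just diagonalized. The total is at most $D$. ∎

### Proof of Proposition 4.4

In this proof, $c$ and $C$ depend on neither $\lambda\ge1$ nor the depth. We first let tests see the typed tree $T'$, and condition both roots to have type $1$. We write $\mathbb E_1$ for the joint law and $\mathbb E_0$ for the product law $\mu_1\otimes\mu'_1$.

Let $g$ be a function of pairs of depth-$L$ trees that is square-integrable under both laws. In trees of depth $L+1$, let $N(t)$ and $N'(t')$ count the type-$1$ children of the root with subtree $t$ in $T$ and $t'$ in $T'$. With tildes denoting centring, define
$$Z:=\sum_{t,t'}g(t,t')\,\tilde N(t)\tilde N'(t').$$
Put $u=\lambda B_{11}\pi_1$ and $u'=\lambda(sB_{11}+\eta)\pi_1$. A joint cumulant of the counts vanishes unless all its arguments $t$ agree and all its arguments $t'$ agree. It then equals $u\mu_1(t)$ if only $N$ occurs, and $u'\mu'_1(t')$ if only $N'$ occurs. If both occur, it equals $su\,\mathbb P_1(t,t')$ under the joint law and zero under the product law. Hence
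$$\mathbb E_1Z=su\,\mathbb E_1g,\qquad \mathbb E_0Z^2=uu'\,\mathbb E_0g^2,\qquad \operatorname{Var}_1Z\le\big(uu'+s^2u^2\big)\mathbb E_0g^2+su\,\mathbb E_1g^2.\tag{2}$$
In the variance, the crossed pairing contributes $s^2u^2\,\mathbb E[g(T_1,T_2')g(T_2,T_1')]$, where $(T_i,T_i')$ are independent correlated pairs. We bounded it by Cauchy–Schwarz.

If $g$ is an indicator with $\mathbb E_0g=\beta$, then also
$$\mathbb E_0Z^4\le C(\lambda^4\beta^2+\lambda^3\beta).\tag{3}$$
Indeed, a fourth moment of $\tilde N$ or of $\tilde N'$ is a sum of three pairings and one fourth cumulant. A term with pairings on both sides has coefficient $u^2u'^2$ and contains two independent factors $g$. Every other term has coefficient $O(\lambda^3)$ and contains a factor $g$. These computations hold for finitely supported $g$, and extend by truncation and Fatou's lemma.

*Step 1: a test of small constant size.* Any pattern can be attached below a root of type $1$, so the patterns of root type $1$ have infinite total weight. Choose finitely many, of total weight $\omega$ and depth at most $L_0$, and let
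$$g=\sum_F\sqrt{\mathrm{wt}(F)}\,\varphi_F\otimes\psi_F .$$
Proposition 4.2 gives $\mathbb E_1g=\mathbb E_0g^2=\omega$, and shows that $\mathbb E_1g^2$ is bounded in $\lambda$. By (2) and Chebyshev's inequality, the test $Z\ge\frac12\mathbb E_1Z$ has size at most $C/\omega$. Its power is at least $1-C/\omega-o(1)$ as $\lambda\to\infty$. So for any fixed $\beta_0>0$ and all large $\lambda$, we obtain power at least $3/4$ and size at most $\beta_0$, at a depth independent of $\lambda$.

*Step 2: halving the size.* Let $g$ indicate a test of power at least $3/4$ and size $\beta\le\beta_0$. By (2) and (3), the test $Z\ge\frac12\mathbb E_1Z$ has power at least $1-C(\beta+1/\lambda)$ and size at most $C(\beta^2+\beta/\lambda)$. For small $\beta_0$ and large $\lambda$, these are at least $3/4$ and at most $\beta/2$. Iterating gives size at most $2^{-\sqrt\lambda}$ at a depth $L_1=O(\sqrt\lambda)$.

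*Step 3: removing the types.* A type-$a$ vertex of $T'$ has a Poisson number of children with feature $x'$, of mean $\lambda h_a(x')$. Estimate its type by the nearest profile $\lambda h_b$. By identifiability and Chernoff's bound, this fails with probability at most $Ce^{-c\lambda}$. The first $L_1$ levels contain $e^{O(\sqrt\lambda\log\lambda)}$ vertices in expectation. So $U$, to depth $L_1+1$, reveals all their types except with probability $e^{-c\lambda/2}$.

Apply the test of Step 2 to $T$ and the estimated typed tree, rejecting unless both roots have type $1$. This is a test of $(T,U)$, and its power given root type $1$ is at least $1/2$. Let $\beta$ be its largest acceptance probability under the laws $\mu_a\otimes Q_b$. Then $\beta\le C2^{-\sqrt\lambda}$.

*Step 4: driving the size to zero.* Fix a large $\lambda$. At the next depth, accept if two distinct children of the root of $T$ can be paired with two distinct children of the root of $U$ so that both pairs of subtrees pass the current test. A union bound replaces $\beta$ by at most $(C\lambda)^4\beta^2\le\beta/2$. Given root type $1$, the number of kept type-$1$ children that pass is Poisson with mean at least $su/2$. The conditional power therefore stays at least $1/2$.

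Iterating gives tests of power at least $\pi_1/2$ and arbitrarily small size. But every test satisfies
$$\text{power}\le\mathbb P(\Lambda_L>\tau)+\tau\cdot\text{size}$$
for all $\tau$. This rules out light tails. ∎

### Proof of Proposition 4.5

Let $Z_h(a)$ count the type-$a$ vertices at depth $h$ of the core. The mean matrix is positive and the offspring variances are finite. By the theorem of Kesten and Stigum (1966), each $Z_h(a)/\rho^h$ converges almost surely, with a positive limit on survival. Also $\mathbb E|\mathcal C_j|\le C\rho^j$. We may thus choose $\delta_0,C_0>0$ such that, for all large $h$ and all $j$,
$$\mathbb P\big(\min_aZ_h(a)\ge3\delta_0\rho^h\big)\ge\theta-\varepsilon/3,\qquad \mathbb P\big(|\mathcal C_j|>C_0\rho^j\big)\le\varepsilon/3.\tag{4}$$

Let $\kappa$ be a large constant, chosen below. Heavy tails provide $L_0$ and $\tau$ with $p:=\mathbb P(\Lambda_{L_0}>\tau)>2\tau^{-1/\kappa}$. The *seed test* $A(t,u)>\tau Q(u)$ then has power $p$ and size at most $1/\tau<(p/2)^\kappa$. For $L=L_0+h$, put
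$$k:=\lceil\delta_0p\rho^h\rceil,\qquad J:=\lceil\log_\rho(1/p)\rceil,\qquad b:=C_0/\delta_0+J .$$
The new test accepts if there is a rooted tree $H$ of height $h$ with the following properties.

- It has at most $bk$ vertices, exactly $k$ of them at depth $h$.
- It has injective root-preserving homomorphisms into both $T$ and $U$.
- For each of its $k$ deepest vertices, the subtrees at the two images pass the seed test.

*Power.* For some root type $a$, the seed test has conditional power at least $p$. Given the shape and types of the core to depth $h$, the pairs of subtrees at its deepest vertices are independent. On the first event in (4), at least $k$ of them pass with probability tending to one as $h\to\infty$. Take $k$ such vertices together with their ancestors. Outside an event of probability $\varepsilon/3$, the resulting tree has at most
$$|\mathcal C_{h-J}|+Jk\le C_0p\rho^h+Jk\le bk$$
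vertices. The power is therefore at least $\theta-\varepsilon$ for large $h$.

*Size.* Now let $T$ and $U$ be independent, and let $d\ge1$ bound all mean offspring numbers. There are at most $4^{bk}$ choices of $H$. By the factorial moments of the Poisson distribution, each has at most $d^{bk}$ embeddings in either tree in expectation.

Condition on the shapes and types of the first $h$ levels. The $k$ pairs of subtrees are then independent, and each passes with probability at most $(p/2)^\kappa/\min_a\pi_a^2$. The size is at most
$$\Big((4d^2)^b\,(p/2)^\kappa/\min_a\pi_a^2\Big)^k .$$
We have $b\le C_1\log(2/p)$, with $C_1$ independent of $p$ and $\kappa$. So $\kappa$ can be chosen to make the base at most $1/e$ for every $p\in(0,1]$. The claim follows with $\delta=\delta_0p\rho^{-L_0}$. ∎

## B Proofs and details of Section 5

We need three lemmas. The first is the usual branching-process approximation.

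**Lemma B.1.** *There is a constant $d\ge2$ such that the following holds for all $L\ge1$. For any $k$ distinct vertices, their pairs of typed $L$-balls in $G$ and $G'$ can be coupled with $k$ independent copies of $(T,T')$. Except with probability $k^2d^L/n$, the pairs equal these copies and the balls around different vertices are disjoint. Moreover, $\mathbb E|U|\le d^L$.*

*Proof.* Mark the edges of $G\cup G'$ as kept, deleted or inserted. An edge of $G$ that is also inserted gets a fourth mark.

Fix an outcome of the $k$ marked Galton–Watson trees, with $j$ vertices in total. Let $h=O(j)$ be the sum of the mean offspring numbers of its vertices of depth less than $L$. The probability of this outcome is $\Pi e^{-h}/|\mathrm{Aut}|$. Here $\Pi$ is the product of the type and feature probabilities and of the edge rates $\lambda sB_{ab}$, $\lambda(1-s)B_{ab}$ and $\lambda\eta$.

In the finite graph, the non-root vertices can be placed in at least $n^{j-k}(1-j^2/n)$ ways. Each required edge has probability $(1-O(1/n))$ times its rate divided by $n$. No other edge joins these $j$ vertices with probability $1-O(j^2/n)$. Each remaining vertex, independently, has no edge to those of depth less than $L$ with probability at least $1-h/n$. Also $(1-h/n)^n\ge e^{-h}(1-h^2/n)$ for $h\le n$.

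So the balls in $G\cup G'$ form this forest with at least $1-Cj^2/n$ times its Galton–Watson probability. The total variation distance is thus at most $C\,\mathbb Ej^2/n$. The first two moments of the size of one tree grow at most exponentially in $L$, which proves both claims. ∎

Let $T_v$ be the typed $L$-ball of $v$ in $G$ if it is a tree, and the root alone otherwise. Let $\hat\mu$ be the empirical law of $T_1,\ldots,T_n$. Let $P_v$ be the law, given $G$, of the untyped $L$-ball of $v$ in $G'$.

To approximate $P_v$, define a recursive procedure $\mathrm{Aug}_j(t)$ with access to a *supply* of trees $t_1,t_2,\ldots$.

1. Cut $t$ at depth $j$, keep each edge with probability $s$, and take the component of the root.
2. Erase the types and apply $W$ to the features.
3. To each vertex of depth $i<j$, attach a $\mathrm{Poisson}(\lambda\eta)$ number of subtrees. Produce each by calling $\mathrm{Aug}_{j-i-1}$ on the next unused tree of the supply, finishing one call before starting the next.

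If the supply is i.i.d. from $\mu$, then Poisson thinning and induction show that $\mathrm{Aug}_L(t)$ has law $A(t,\cdot)$. Write $\hat A(t,\cdot)$ for its law when the supply is i.i.d. from $\hat\mu$.

**Lemma B.2.** *There are $c,C>0$ such that, for $1\le L\le c\log n$:*

*(i) $\mathbb E\,\mathrm{TV}\big(P_v,\hat A(T_v,\cdot)\big)\le Cn^{-c}$;*

*(ii) if the augmentation is light-tailed, $\mathbb E\,\mathrm{TV}\big(P_v,A(T_v,\cdot)\big)\le Cn^{-c}$.*

*Proof.* Let $\zeta:=\min\{\gamma,1/2\}/24$, where $\gamma$ is the tail exponent in (ii) and is $1/2$ in (i). Choose $c\le\zeta$ so that $d^L\le n^\zeta$, and put $M:=\lceil n^{2\zeta}\rceil$.

(i) Take the supply $t_i=T_{w_i}$, for independent uniform vertices $w_i$. Let $\mathcal E$ be the event that the balls of $v,w_1,\ldots,w_M$ in $G$ are disjoint trees and that at most $M$ supply trees are used. With independent trees from $\mu$, the number used is at most $|U|$. Lemma B.1 and Markov's inequality give
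$$\mathbb P(\mathcal E^c)\le2(M+1)^2d^L/n+d^L/M=O(n^{-\zeta}).$$

Regard the $w_i$ as the endpoints of inserted edges. Drawing $\mathrm{Poisson}(\lambda\eta)$ uniform endpoints at a vertex amounts to drawing an independent $\mathrm{Poisson}(\lambda\eta/n)$ count for each pair containing it. Build $G'$ from the first variable that the procedure draws for each edge, pair and feature, using fresh variables for those it never examines. A pair is inserted when its count is positive. This gives $G'$ its correct law given $G$.

On $\mathcal E$, no edge of $G$ and no feature is examined twice, and every endpoint lies outside all the other balls. The output of the procedure is then the $L$-ball of $v$ in $G'$.

(ii) Put $\Delta:=\mathrm{TV}(\hat\mu A,Q)$. Given $G$, let $H_i$ be the law of $\mathrm{Aug}_L(T_v)$ when the first $i$ supply trees come from $\hat\mu$ and the rest from $\mu$. Then $H_0=A(T_v,\cdot)$, and $H_M$ is within $\mathbb P(\mathcal E^c\mid G)$ of $\hat A(T_v,\cdot)$.

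The procedures for $H_i$ and $H_{i-1}$ agree until the call that uses $t_i$. All later supply trees come from $\mu$. This call therefore returns a truncation of a sample from $\hat\mu A$ in one case and from $Q$ in the other. The calls that follow use fresh trees from $\mu$ in both cases. Hence $\mathrm{TV}(H_i,H_{i-1})\le\Delta$, and it suffices to show $\mathbb E\Delta=O(n^{-4\zeta})$.

Let $k=\lceil n^{1/3}\rceil$. By convexity and exchangeability, $\mathbb E\Delta$ can only increase if $\hat\mu$ is replaced by the empirical law of $T_1,\ldots,T_k$. By Lemma B.1, we may take these trees to be i.i.d. from $\mu$ at a cost of $k^2d^L/n$. Define
$$A_\tau(t,u):=A(t,u)\,\mathbf 1\{A(t,u)\le\tau Q(u)\}.$$
Then $\mathbb EA_\tau(T,u)^2\le\tau Q(u)^2$, so the empirical mean of $A_\tau$ has expected $\ell^1$ error at most $\sqrt{\tau/k}$. The remainder $A-A_\tau$ has expected mass $\mathbb P(\Lambda_L>\tau)$. Thus
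$$\mathbb E\Delta\le k^2d^L/n+\tfrac12\sqrt{\tau/k}+C\tau^{-\gamma}.$$
The choice $\tau=\sqrt k$ finishes the proof. ∎

**Lemma B.3.** *Fix $G$ and the labels. Let $k_1,\ldots,k_n$ be distributions on a countable set. Suppose that every $L$-local $f$ has a $[0,1]$-valued function $\phi_f$ with*
$$\Big|\ell_v(f)-\sum_uk_v(u)\phi_f(u,y_v)\Big|\le e_v\quad\text{for all }v.$$
*Let $0\le p_v\le k_v$, and let $Q_0$ be a distribution that is positive on the supports of the $p_v$. Then*
$$\mathbb E_S\sup_f\big(R(f)-\hat R(f)\big)\le\frac1n\sum_v\big(2e_v+1-\|p_v\|_1\big)+\frac12\Big(\frac K{mn}\sum_{v,u}\frac{p_v(u)^2}{Q_0(u)}\Big)^{1/2}.$$

*Proof.* Replacing $\ell_v$ by its approximation costs $\frac2n\sum_ve_v$ in expectation. Replacing $k_v$ by $p_v$ cannot increase the training risk, and lowers the full risk by at most $\frac1n\sum_v(1-\|p_v\|_1)$.

What remains is at most $\sum_{u,y}(X_{u,y})_+$, where $X_{u,y}$ is the average of $p_v(u)\mathbf 1\{y_v=y\}$ over $[n]$ minus its average over $S$. This variable is centred, and sampling without replacement gives
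$$\mathbb EX_{u,y}^2\le\frac1{mn}\sum_{v:\,y_v=y}p_v(u)^2 .$$
Use $\mathbb E(X_{u,y})_+\le\frac12(\mathbb EX_{u,y}^2)^{1/2}$, and then Cauchy–Schwarz with $\sum_{u,y}Q_0(u)=K$. ∎

### Proof of Theorem 5.1 and Theorem 5.3(a)

In both cases the augmentation is light-tailed. Apply Lemma B.3 with $k_v=A(T_v,\cdot)$, $p_v=A_\tau(T_v,\cdot)$ and $Q_0=Q$. Lemma B.2(ii) bounds the expectation of $e_v=\mathrm{TV}(P_v,k_v)$.

The function $t\mapsto\sum_uA_\tau(t,u)^2/Q(u)$ is bounded by $\tau$, and its mean under $\mu$ is at most $\mathbb E\Lambda_L\le D$. The law of $T_v$ is within $d^L/n$ of $\mu$. Jensen's inequality now gives
$$\Gamma_L\le\mathbb P(\Lambda_L>\tau)+\frac12\sqrt{\frac Km\min\Big\{\tau,\;D+\frac{\tau d^L}n\Big\}}+Cn^{-c}.$$
For Theorem 5.1, take $\tau=\sqrt n$ and use $\mathbb P(\Lambda_L>\tau)\le D/\tau$ and $\tau d^L/n\le1\le D$. For Theorem 5.3(a), take $\tau=\sqrt m$ and use $m\le n$. ∎

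### Proof of Corollary 5.2

The nearest-profile rule in Step 3 of the proof of Proposition 4.4 is computed by a one-layer MPNN $f^*$. By Lemma B.1,
$$\mathbb E\hat R(f^*)=\mathbb ER(f^*)\le C_0e^{-c_0\lambda}+d/n .$$
Since $\hat R(\hat f)\le\hat R(f^*)$, we have $\mathbb ER(\hat f)\le\mathbb E\hat R(f^*)+\Gamma_L$. Now apply Theorem 5.1. ∎

### Proof of Theorem 5.3(b)

*Upper bounds.* Let $k_v$ be the law of the component obtained in the first step of $\mathrm{Aug}_L(T_v)$. Given $G$, the remaining steps with supply $\hat\mu$ apply a kernel to this component, and the kernel is the same for every $v$. Let $\phi_f$ be the expected loss after applying it. Lemma B.3 then applies, with $e_v$ bounded by Lemma B.2(i).

Let $p_v$ be the restriction of $k_v$ to trees with at most
$$j:=\frac{\log m}{2\log(4q|\mathcal X|)}$$
vertices. There are at most $(4q|\mathcal X|)^j=\sqrt m$ such trees. Taking $Q_0$ uniform on them gives
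$$\Gamma_L\le\mathbb P(|\mathcal C_L|>j)+\tfrac12\sqrt K\,m^{-1/4}+Cn^{-c}.$$
By Markov's inequality, the first term is at most $C\rho^L/\log m$. This proves the bound for $L\le L^*(m)-C_\varepsilon$. For every $L$, the same term is at most the probability that the uncut core has more than $j$ vertices. That probability tends to $\theta$ as $m\to\infty$.

*Lower bound.* Take the tests of Proposition 4.5 with $\varepsilon/2$ in place of $\varepsilon$. Let $L'$ be the least depth with $\delta\rho^{L'}\ge2\log m$, so that $L'\le L^*(m)+C_\varepsilon$. Since $\Gamma_L$ is nondecreasing in $L$, it suffices to work at depth $L'$.

Define $f$ as follows. At a vertex $v$ of $G'$, test the depth-$L'$ universal cover against $T_u$ for every $u\in S$. If exactly one $u$ passes, output $y_u$. Otherwise output $\bot$. By Section 3, an $L'$-layer MPNN computes $f$.

By Lemma B.1, a vertex $v\in S$ passes against its own tree with probability at least $\theta-\varepsilon/2-d^{L'}/n$. Any vertex $v$ passes against some $u\in S\setminus\{v\}$ with probability at most
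$$m\big(m^{-2}+4d^{L'}/n\big).$$
This tends to zero with $m$, because $d^{L'}$ is polylogarithmic in $m$ and $m\le n^{0.99}$. Hence
$$\mathbb E\hat R(f)\le1-\theta+\varepsilon/2+o(1),\qquad \mathbb ER(f)\ge1-m/n-o(1),$$
and $\Gamma_{L'}\ge\theta-\varepsilon$ for large $m$. ∎

### Proof of Proposition 5.5

Let $\hat\sigma$ be uniform among the permutations that map the largest number of edges of $G'$ to edges of $G$. We show that, with probability $1-o(1)$, it moves fewer than $\varepsilon n$ vertices. Condition on the types, so that distinct pairs are independent.

Suppose a permutation $\sigma$ has $4n$ pairs $e\in G'$ with $\sigma(e)\in G$ and $\sigma(e)\ne e$. We can select $j=\lceil4n/3\rceil$ of them for which all the pairs $e,\sigma(e)$ are distinct. For fixed $\sigma$, this has probability at most
$$\binom{n^2}{j}(C/n)^{2j}=n^{-4n/3+o(n)}.$$
By a union bound, with probability $1-o(1)$ no permutation has so many such pairs.

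For large $\lambda$, Chernoff's bound and a union bound over subsets show that, with probability $1-o(1)$, every set of at least $\varepsilon n$ vertices meets more than $5n$ kept edges. Compared with the identity, a permutation that moves such a set loses more than $5n$ matches. It gains at most $4n$ on moved pairs and at most $n/2$ on its transpositions. So it is not a maximizer.

Predict $y_{\hat\sigma(v)}$ if $\hat\sigma(v)\in S$, and $\bot$ otherwise. This randomized predictor has $R\ge1-m/n$ and $\mathbb E\hat R\le\varepsilon+o(1)$. Given $G$, $S$ and the labels, the law of its output depends only on the isomorphism type of $(G',v)$. Since $R-\hat R$ is affine in these laws, some deterministic invariant predictor has at least the same gap. ∎
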